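# Limits to a closed-form solution of the first-passage-time problem of a Brownian motion with an exponential time-dependent drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Brownian motion whose drift is a positive constant plus a decaying exponential, Urdapilleta obtained the first-passage-time density as a power series in the amplitude of the exponential, with every term explicit in the Laplace domain. We determine how much more explicit this solution can be made. For each $n\ge1$ we compute the least order of an algebraic differential equation satisfied, in time, by the $n$th term. These orders are $5,10,20,39,74,\dots$ and grow as $\frac25 n\,\omega^{n+2}$, where $\omega$ is the golden ratio. An exact formula built from indefinite integrals and special functions of bounded differential order must therefore have exponential size, although the Laplace transform needs only $n+1$ exponentials. None of these terms is Liouvillian. For every nonzero amplitude, the full density satisfies no algebraic differential equation at all. The same holds for its Laplace transform, and for the mean first-passage time as a function of the constant drift.

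## 1. Introduction

The time at which a fluctuating quantity first reaches a threshold is a basic observable in physics, biology and finance. For a Brownian motion with constant drift, the density of this first-passage time (FPT) is elementary. A time-dependent drift is equivalent to a curved boundary, and then few exact solutions are known. They include the boundaries given by the method of images [1], the square root [2] and the parabola [3].

An exponentially decaying drift is of special interest because it describes an integrate-and-fire neuron with an adaptation current or a relaxing threshold. It has been treated by perturbation theory [4, 5] and by piecewise linear approximation [6]. Urdapilleta [7] found the Laplace transforms of all the terms of the expansion in the amplitude. Beyond the zeroth order he inverted them numerically, and the series was left unsummed. Liang [8] has recently obtained Taylor expansions with error bounds for general boundary perturbations. Around a linear boundary, his $n$th coefficient is a $(2n+1)$-fold integral, which he reduces to a single integral for $n=1$ and a double one for $n=2$. These works leave open whether the terms, or their sum, have a closed form.

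Galois theory has settled questions of this kind for other stochastic models. Bousquet-Mélou *et al* [9] classified the reflected Brownian motions in a wedge whose stationary Laplace transform satisfies an algebraic differential equation. Acosta-Humánez *et al* [10] studied the solvability of birth–death processes by quadratures. We know of no such result for the exponential drift.

In this work we find the exact differential order of every term and every truncation of the series of [7] (Theorem 1). This gives an exponential lower bound on the size of exact formulas, in a sense defined below. We then prove that, for positive constant drift and any nonzero amplitude, the order is infinite for the density itself (Theorem 2), and also for its Laplace transform and its mean (Theorem 3). All three results come from the way the square roots in the recursion of [7] change sign.

The Galois computation follows methods of Katz [11], and the proof of Theorem 2 is an elementary form of Écalle's alien calculus [12, 13].

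## 2. Theoretical framework

### 2.1. The system

Consider

$$\frac{dx}{dt}=\mu+\frac{\epsilon}{\tau_d}e^{-t/\tau_d}+\xi(t),\qquad \langle\xi(t)\xi(t')\rangle=2D\delta(t-t'),\tag{1}$$

where $\xi$ is a Gaussian white noise. The particle starts at $x_0$ and is absorbed at $x_{\rm thr}>x_0$. Throughout, $\mu,D,\tau_d>0$ and $\epsilon$ is real. We choose units in which $D=\tau_d=1$ and put

$$\nu=\mu/2,\qquad L=x_{\rm thr}-x_0,\qquad a=L-\epsilon .$$

Let $X_t=2\nu t+\sqrt2\,W_t$, with $W$ a standard Wiener process. The FPT is

$$T=\inf\{t:X_t=a+\epsilon e^{-t}\},$$

and it has finite mean. We write $\phi(t)$ for its density and $\tilde\phi(s)=\langle e^{-sT}\rangle=\sum_n\epsilon^n\tilde\phi_n(s)$. The $n$th term $\phi_n(t)$ is the inverse Laplace transform of $\tilde\phi_n$.

The *differential order* $\operatorname{ord}f$ of an analytic function $f$ is the least $r$ such that $P(t,f,f',\dots,f^{(r)})=0$ for some nonzero complex polynomial $P$. It equals the transcendence degree of $\mathbb C(t,f,f',\dots)$ over $\mathbb C(t)$. If there is no such equation, $f$ is *differentially transcendental*.

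By a *formula* we mean a finite construction from $t$ and constants, in which intermediate results may be reused. The allowed steps are:

- arithmetic operations, solution of a polynomial equation, and differentiation, at cost $0$;
- indefinite integration, at cost $1$;
- substitution into a function $H$ of one variable, at cost $\operatorname{ord}H<\infty$.

Exponentials and logarithms cost $1$. Error, Airy, Bessel and Gauss hypergeometric functions with fixed parameters cost at most $2$. Each step raises the transcendence degree of the differential field generated so far by at most its cost. Hence **every formula for $f$ has total cost at least $\operatorname{ord}f$.** A function is *Liouvillian* if it has a formula in which $H$ is always the exponential.

### 2.2. The series in the Laplace domain

#### 2.2.1. Regrouping.

Put $z=s+\nu^2$ and $p_k=\sqrt{z+k}$. The Gontcharoff polynomials with these nodes [14] are $G_0=1$ and

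$$G_k(x)=\int_{p_0}^{x}dx_1\int_{p_1}^{x_1}dx_2\cdots\int_{p_{k-1}}^{x_{k-1}}dx_k .\tag{2}$$

For an entire function $g$, repeated integration gives

$$g(x)=\sum_{k<n}g^{(k)}(p_k)G_k(x)+\int_{p_0}^{x}dx_1\cdots\int_{p_{n-1}}^{x_{n-1}}g^{(n)}(x_n)\,dx_n .\tag{3}$$

Let $\Lambda_k$ be the length of the polygonal line through $x,p_0,\dots,p_{k-1}$. Integration along this line gives Gontcharoff's bound

$$|G_k(x)|\le\frac{\Lambda_k^k}{k!},\qquad \Lambda_k\le|x-p_0|+\int_0^k\frac{dy}{2\sqrt{|z+y|}}\le|x-p_0|+\sqrt{2k}.\tag{4}$$

Likewise, the remainder in (3) is at most $\Lambda_n^n/n!$ times the maximum of $|g^{(n)}|$ on the line.

For $s\ge0$, the martingale $\exp[(p_k-\nu)X_t-(s+k)t]$ is bounded up to time $T$. Optional stopping, used as in [2], shows that

$$g(x)=\big\langle \exp[(x-\nu)\epsilon e^{-T}-sT]\big\rangle$$

satisfies $g^{(k)}(p_k)=\epsilon^ke^{-a(p_k-\nu)}$. Since $|g^{(n)}(x)|\le|\epsilon|^ne^{|\epsilon||x-\nu|}$, the remainder in (3) tends to zero. Therefore

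$$\big\langle e^{(x-\nu)\epsilon e^{-T}-sT}\big\rangle=\sum_{k\ge0}\epsilon^kG_k(x)\,e^{-a(p_k-\nu)}.\tag{5}$$

Set $x=\nu$ and $B_k=G_k(\nu)$. Recalling that $a=L-\epsilon$, we obtain

$$\tilde\phi(s)=\Phi(z):=\sum_{k\ge0}\epsilon^kB_k\,e^{-a(p_k-\nu)},\tag{6}$$

$$\tilde\phi_n(s)=\sum_{k=0}^nB_k\frac{(p_k-\nu)^{n-k}}{(n-k)!}\,e^{-L(p_k-\nu)}.\tag{7}$$

Equation (7) is the solution of [7]. In its notation, $B_k=(p_0-\nu)b_{k,k}$ for $k\ge1$. Its relation $\sum_kb_{n,k}=0$ is (3) applied to $(x-\nu)^n/n!$ at $x=\nu$.

#### 2.2.2. Branches.

By (4), $\Phi$ is holomorphic off $(-\infty,0]$ and continuous up to each side of this cut. Using $(b+c)^k\le(2b)^k+(2c)^k$ for $b,c\ge0$, we also get

$$|\Phi(z)|\le Ke^{K\sqrt{|z|}}\tag{8}$$

for some constant $K$.

Fix $N$ and regard $\nu,p_0,\dots,p_{N-1}$ as free complex variables. We still have $\Lambda_k=O(\sqrt k)$, so (6) converges locally uniformly in these variables and in $\operatorname{Re}z>-N$. Separating even and odd parts gives

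$$\Phi(z)=\sum_{U\subset\{0,\dots,N-1\}}h_U(z)\prod_{j\in U}p_j,\tag{9}$$

with $h_U$ holomorphic in $\operatorname{Re}z>-N$. Analytic continuation around $z=-j$ therefore just changes the sign of $p_j$. We denote this operation by $\sigma_j$.

Put $C_k(z)=G_k(-p_0)$ and $J=(1-\sigma_0)\Phi$. Only one limit of integration in (2) involves $p_j$, so

$$(1-\sigma_j)G_k(x)=G_j(x)\,C_{k-j}(z+j)\qquad(j<k).$$

It follows that

$$J(z)=\sum_{k\ge0}\epsilon^kC_k(z)\,e^{-a(p_k-\nu)}-e^{a(p_0+\nu)},\tag{10}$$

and that, for $k\ge1$,

$$(1-\sigma_k)\Phi=\epsilon^kB_k\,J(z+k),\qquad(1-\sigma_k)J=\epsilon^kC_k(z)\,J(z+k).\tag{11}$$

For $\operatorname{Re}s>0$, equation (5) with $x=-p_0$ gives

$$J(z)=-e^{a(p_0+\nu)}\Big[1-\big\langle e^{-(p_0+\nu)X_T-sT}\big\rangle\Big].$$

Since $X_T\ge L-|\epsilon|T$, the average has modulus at most $e^{-L\operatorname{Re}p_0}$ whenever $\operatorname{Re}s\ge|\epsilon|(\operatorname{Re}p_0+\nu)$. Hence, uniformly for bounded $z$,

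$$J(z+k)=-e^{a(\sqrt k+\nu)}\,[1+o(1)]\qquad(k\to\infty).\tag{12}$$

In particular, $J\not\equiv0$.

#### 2.2.3. Products of square roots.

Using $p_j^2=z+j$, write

$$B_k=\sum_{A\subset\{1,\dots,k\}}\beta_{k,A}(z)\prod_{d\in A}p_{k-d},\tag{13}$$

with polynomials $\beta_{k,A}$. Call $A=\{d_1<\dots<d_r\}$ *alternating* if all the gaps $d_i-d_{i-1}$ are odd, where $d_0=0$. The empty set is alternating.

**Lemma 1.** *The polynomial $\beta_{k,A}$ is nonzero if and only if $A$ is alternating.*

*Proof.* Equation (3) gives $\nu^k/k!=\sum_{j\le k}B_j\,p_j^{k-j}/(k-j)!$. Solving this triangular system,

$$B_k=\sum_{0\le j_0<\dots<j_m=k}(-1)^m\frac{\nu^{j_0}}{j_0!}\prod_{i<m}\frac{p_{j_i}^{\,j_{i+1}-j_i}}{(j_{i+1}-j_i)!}.$$

A chain $j_0<\dots<j_m$ contributes to the set $A=\{k-j_i:\ j_{i+1}-j_i\text{ odd}\}$, which is alternating.

Conversely, fix an alternating set $A$. Its chains go from $j_0$ to $k-d_r$ by even steps. They then go from each $k-d_i$ to $k-d_{i-1}$ by one odd step followed by even steps. With weight $-x^l/l!$ for a step of length $l$, these two kinds of stretch have generating functions $1/\cosh x$ and $-\tanh x$.

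As $z\to+\infty$, a chain has size $z^{(k-j_0)/2}$. The largest terms have $j_0=\theta$, where $\theta\in\{0,1\}$ is the parity of $k-d_r$. Their total coefficient is

$$\nu^\theta\,[x^{k-d_r-\theta}]\frac1{\cosh x}\ \prod_{i=1}^r[x^{d_i-d_{i-1}}](-\tanh x).$$

This is nonzero because the secant and tangent numbers are nonzero. ∎

### 2.3. The terms in the temporal domain

#### 2.3.1. Zeroth-order term.

This is the inverse Gaussian density $\phi_0(t)=L(4\pi t^3)^{-1/2}e^{-(L-2\nu t)^2/4t}$. It is elementary and has differential order $1$.

#### 2.3.2. Higher order terms.

**Theorem 1.** *Let $n\ge1$ and $f=\sum_{m\le n}\gamma_m\phi_m$, with constants $\gamma_m$ and $\gamma_n\ne0$. Then $f$ is not Liouvillian, and*

$$\operatorname{ord}f=r_n:=1+[x^n]\,\frac{1+2x-x^3}{(1-x-x^2)^2}.\tag{14}$$

*As $n\to\infty$, $r_n\sim\frac25 n\,\omega^{n+2}$, where $\omega=(1+\sqrt5)/2$.*

The theorem covers $\phi_n$ itself and, for $\epsilon\neq0$, the series truncated at order $n$. To prove it, we attach $2|A|+1$ functions to each product of square roots in (13) and show that all these functions are algebraically independent.

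Let $A$ be a finite set of positive integers. Put

$$R(p)=\prod_{d\in A}(p^2-d),\qquad \Omega(p)=\sqrt{R(p)}\,e^{-Lp},$$

and let $\alpha$ run over the $2|A|$ roots of $R$. For a rational function $\rho$, for $\operatorname{Re}t>0$ and for $c$ large, define

$$I[\rho](t)=\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}e^{tp^2}\rho(p)\,\Omega(p)\,dp .$$

This is the inverse Laplace transform of $\rho\Omega/(2p)$ in the variable $p^2$, so $I$ is injective. Differentiation and integration by parts give $I[\rho]'=I[p^2\rho]$ and $tI[\rho]=I[\Theta\rho]$, where

$$\Theta\rho=\frac{\rho}{2p}\Big(L+\frac1p-\frac{\rho'}{\rho}-\frac12\sum_\alpha\frac1{p-\alpha}\Big).\tag{15}$$

Suppose $\rho$ vanishes to order $m\in\mathbb Z$ at a point $b$. Equation (15) gives two rules.

- If $b\ne0$, then $\Theta$ lowers this order by at most $1$. It lowers it by exactly $1$ if $m\ne0$ or $R(b)=0$.
- If $b=0$, then $\Theta$ lowers it by at most $2$, and by exactly $2$ if $m\ne1$.

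Let $u_0=I[1]$ and $u_\alpha=I[1/(p-\alpha)]$. Denote by $u^A$ the vector of these functions and by $M_A$ their span over $\mathbb C(t)$. For $j\ge1$, $\Theta p^j$ is a linear combination of $1,\dots,p^{j-1}$ and the $1/(p-\alpha)$. By induction, $I[\rho]\in M_A$ for every polynomial $\rho$. With $v=I[p]$, we find in particular

$$\begin{aligned}
v&=\frac1{2t}\Big(Lu_0-\frac12\sum_\alpha u_\alpha\Big),\\
u_0'&=\frac1{2t}\Big(Lv-(|A|+1)u_0-\frac12\sum_\alpha\alpha u_\alpha\Big),\\
u_\alpha'&=\alpha^2u_\alpha+\alpha u_0+v .
\end{aligned}\tag{16}$$

Thus $M_A$ is a differential module, that is, a $\mathbb C(t)$-vector space stable under $d/dt$.

**Lemma 2.** *$M_A$ has dimension $2|A|+1$ and is simple: it has no proper nonzero submodule.*

*Proof.* Suppose $P_0(t)u_0+\sum_\alpha P_\alpha(t)u_\alpha=0$, with polynomials that are not all zero and have maximal degree $l$. Then

$$P_0(\Theta)1+\sum_\alpha P_\alpha(\Theta)(p-\alpha)^{-1}=0.$$

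If some $P_\alpha$ has degree $l$, its term has a pole of order $l+1$ at $\alpha$, which no other term can cancel. Otherwise only $P_0$ has degree $l$. Its term then has order $-2l$ at $p=0$, and again cannot be cancelled. This gives the dimension.

Let $M'$ be a nonzero submodule and put $E=\{\rho:I[\rho]\in M'\}$. The space $E$ is stable under $\Theta$ and under multiplication by $p^2$. Clearing denominators in $t$ shows that it contains some $\rho\ne0$. The ratio $\Theta\rho/\rho$ behaves as $L/(2p)$ at infinity, so it is not even. Hence $\rho$ and $\Theta\rho$ form a basis of $\mathbb C(p)$ over $\mathbb C(p^2)$. It follows that $E$ contains $Q(p^2)$ and $pQ(p^2)$ for some polynomial $Q\neq0$, and therefore a nonzero ideal of $\mathbb C[p]$.

Let $(q)$ be the largest ideal contained in $E$, and suppose $q$ has a zero $b$ of multiplicity $m\ge1$. Choose a polynomial multiple $\rho$ of $q$ with order $m$ at $b$, or $m+1$ if $b=0$. Require also that its order exceed that of $q$ by $2$ at every other zero of $pqR$. By the two rules, $\Theta\rho$ is a polynomial divisible by $q/(p-b)$ but not by $q$. So $E$ contains the larger ideal $(q/(p-b))$, a contradiction.

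Thus $E\supset\mathbb C[p]$. Finally, $\Theta[p^2R/(p-\alpha)]$ is a polynomial plus a nonzero multiple of $1/(p-\alpha)$. Hence $M'=M_A$. ∎

The only singular points of (16) are $0$ and $\infty$. At both, the leading matrix is diagonalizable. The formal splitting lemma [15, ch. 3] therefore gives the exponential factors of the formal solutions.

- At $t=\infty$ the leading matrix has the simple eigenvalue $0$ and the double eigenvalues $d\in A$. The factors are $1$ (once) and $e^{dt}$ (twice for each $d$).
- At $t=0$ the coefficient of $t^{-2}$ has a single nonzero row, with diagonal entry $L^2/4$. The factors are $e^{-L^2/4t}$ (once) and $1$ otherwise.

Consequently, the modules $e^{\lambda t}M_A$ are non-isomorphic for distinct pairs $(\lambda,A)$. Also $t^\gamma M_A\not\cong M_A$ for $\gamma\notin\mathbb Z$, because the exponent modulo $\mathbb Z$ attached to a factor of multiplicity one is an invariant.

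We use four standard facts [15, chs. 1–3 and 8]. Let a linear system over $\mathbb C(t)$ have solution space $V$, and let $\mathfrak g\subset\mathfrak{gl}(V)$ be the Lie algebra of its differential Galois group.

- **(a)** The components of a solution $u$ generate a field of transcendence degree $\dim\mathfrak gu$ over $\mathbb C(t)$.
- **(b)** $\mathfrak g$ acts irreducibly if the system is irreducible over the algebraic closure of $\mathbb C(t)$ in its Picard–Vessiot field.
- **(c)** At a singular point, $V$ splits according to the exponential factors $e^{q}$. For any additive function $\lambda$ of $q$, the operator acting as $\lambda(q)$ on each summand belongs to $\mathfrak g$.
- **(d)** If the system is irreducible and has a nonzero Liouvillian solution, then $\mathfrak g$ is solvable.

**Lemma 3.** *For $A\ne\emptyset$, the system satisfied by $e^{-\nu^2t}u^A$, with solution space $V_A$, has Lie algebra $\mathfrak{gl}(V_A)$. Moreover, $e^{-t}$ and the components of all the vectors $e^{-\nu^2t}u^A$, including $A=\emptyset$, are algebraically independent over $\mathbb C(t)$.*

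*Proof.* The two steps are instances of Kostant's criterion and of the Goursat–Kolchin–Ribet argument [11, ch. 1].

*One set.* Only $0$ and $\infty$ are singular, so the field in (b) is $\mathbb C(t^{1/l})$ for some $l$. Over this field the module becomes $\bigoplus_{j<l}t^{j/l}e^{-\nu^2t}M_A$. Over $\mathbb C(t)$ the summands are simple and non-isomorphic, so any submodule is a sum of some of them. Multiplication by $t^{1/l}$ permutes them cyclically. The module thus remains simple, and $\mathfrak g$ acts irreducibly.

By (c) at $t=0$, $\mathfrak g$ contains a projection onto a line $\ell$ along a hyperplane $H$. Its adjoint action splits $\mathfrak g$ into a block-diagonal part, a part $\mathfrak g_-\subset\operatorname{Hom}(\ell,H)$ and a part $\mathfrak g_+\subset\operatorname{Hom}(H,\ell)$. The subspace $\ell+\mathfrak g_-\ell$ is invariant, so $\mathfrak g_-=\operatorname{Hom}(\ell,H)$. Dually, $\mathfrak g_+=\operatorname{Hom}(H,\ell)$. These two spaces and the projection generate $\mathfrak{gl}(V_A)$.

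*Several sets.* Take finitely many sets, including $\emptyset$, and form the direct sum of their systems and $y'=-y$. Its Lie algebra $\mathfrak g$ maps onto that of each summand, so it acts completely reducibly. It is therefore the sum of a semisimple algebra $\mathfrak s$ and a centre that acts by scalars on each summand. The algebra $\mathfrak s$ maps onto each $\mathfrak{sl}(V_A)$.

Suppose two of these maps, for nonempty $A$ and $A'$, have the same kernel. Then $V_{A'}$ is isomorphic, as an $\mathfrak s$-module, to $V_A$ or to its dual. The spectra of any element of $\mathfrak g$ on $V_A$ and $V_{A'}$ then differ by a translation or a reflection. By (c) at infinity, one element has on each $V_A$ the simple eigenvalue $-\nu^2$ and the double eigenvalues $d-\nu^2$, $d\in A$. The simple eigenvalue is always the smallest. This excludes a reflection and forces $A=A'$.

Distinct nonempty sets therefore correspond to distinct simple factors, and $\mathfrak s$ maps onto $\bigoplus_{A\neq\emptyset}\mathfrak{sl}(V_A)$. It acts trivially on the two one-dimensional summands. Let $u$ be the solution formed by the functions in the statement. Then $\mathfrak gu\supset\mathfrak su=\bigoplus_{A\ne\emptyset}V_A$.

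The two remaining functions are $e^{-t}$ and a multiple of $t^{-1/2}e^{-\nu^2t-L^2/4t}$. They are algebraically independent, since the first is entire and transcendental, and the second is transcendental over the germs meromorphic at $0$. By (a), $\mathfrak gu$ projects onto the sum of their two lines. So $\mathfrak gu$ is the whole solution space, and (a) gives the claim. ∎

*Proof of Theorem 1.* Insert (13) in (7), and use $p=p_k$ as the variable in the $k$th term. Then $p_{k-d}=\sqrt{p^2-d}$ and $s=p^2-k-\nu^2$. Hence

$$f=\sum_{k=0}^n\ \sum_{A\subset\{1,\dots,k\}\text{ alternating}}f_{k,A},\qquad f_{k,A}\in e^{-(k+\nu^2)t}M_A .$$

By Lemma 1, every $f_{n,A}$ is nonzero. So is $f_{0,\emptyset}$, because the polynomial $\sum_m\gamma_m(p-\nu)^m/m!$ is nonzero.

The modules on the right are simple and pairwise non-isomorphic. The submodule generated by $f$ therefore contains each one in which $f$ has a nonzero component. It follows that $\mathbb C(t,f,f',\dots)$ contains $e^{-nt}$, and the components of $e^{-\nu^2t}u^A$ for every alternating $A\subset\{1,\dots,n\}$. It is in turn contained in the field generated by these components and $e^{-t}$. Lemma 3 gives

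$$\operatorname{ord}f=1+\sum_{A\subset\{1,\dots,n\}\text{ alternating}}(2|A|+1).$$

An odd gap has generating function $x/(1-x^2)$, so the last sum is the coefficient of $x^n$ in

$$\frac1{1-x}\sum_{r\ge0}(2r+1)\Big(\frac x{1-x^2}\Big)^r=\frac{1+2x-x^3}{(1-x-x^2)^2}.$$

The double pole at $x=1/\omega$ gives the asymptotics.

If $f$ were Liouvillian, the components of $e^{-\nu^2t}u^{\{1\}}$ would be too. This contradicts (d), since $\mathfrak{gl}_3$ is not solvable. ∎

### 2.4. First-passage-time statistics

Theorem 1 does not exclude cancellations when the whole series is summed at a particular amplitude. We now show that no nonzero amplitude leads to a finite order.

#### 2.4.1. Density function.

**Theorem 2.** *For every real $\epsilon\ne0$, the density $\phi(t)$ and the survival probability $\operatorname{Prob}(T>t)$ are analytic for $t>0$ and differentially transcendental.*

The idea, due to Écalle, is that singularities of a Borel transform produce solutions of the linearized equation. Here every odd integer produces one, which is too many for an equation of finite order.

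*Proof.* It suffices to treat $\psi(t)=e^{\nu^2t}\phi(t)$.

*Step 1: long-time expansion.* On the line $\operatorname{Re}z=\nu^2$ we have $|\Phi|\le1$. By (8) and the Phragmén–Lindelöf theorem, for each $\eta>0$ the function $e^{\eta z}\Phi(z)$ is bounded in the two quadrants to the left of this line.

For a smooth $\chi$ with compact support in $[2\eta,\infty)$, Fourier inversion gives

$$\langle e^{\nu^2T}\chi(T)\rangle=\frac1{2\pi i}\int_{\nu^2-i\infty}^{\nu^2+i\infty}\Phi(z)\Big(\int e^{zt}\chi(t)\,dt\Big)dz .$$

In the quadrants the inner integral is $O\big((1+|z|)^{-2}e^{2\eta\operatorname{Re}z}\big)$. We may therefore fold the contour onto the cut and obtain

$$\psi(t)=\frac1{2\pi i}\int_0^\infty e^{-\zeta t}\,\big[\Phi(-\zeta-i0)-\Phi(-\zeta+i0)\big]\,d\zeta .\tag{17}$$

Thus $\psi$ is analytic for $\operatorname{Re}t>0$. By (9) and Watson's lemma, it has an asymptotic series $\hat\psi\in t^{-3/2}\mathbb C[[1/t]]$, which may be differentiated term by term.

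Suppose $\psi$ satisfies an algebraic differential equation. Then so does $\hat\psi$. Among the nonzero polynomials $P(Y_0,\dots,Y_r)$ with coefficients in $t^{-1}\mathbb C[1/t]$ that vanish at $Y_i=\hat\psi^{(i)}$, choose one of least total degree. By minimality, the linearized operator

$$\mathcal L=\sum_i\frac{\partial P}{\partial Y_i}(\hat\psi,\dots,\hat\psi^{(r)})\,\frac{d^i}{dt^i}$$

is nonzero.

*Step 2: a symmetry of the transformed equation.* Fix $N$. For an integer $0\le k<N$, consider the strip $k\le\operatorname{Re}\zeta<N$, cut along $[k+1,N)$. A *piece at $k$* is a function holomorphic inside this region and continuous up to its left edge and up to each side of the cut. For a piece $y$, let $y^\pm$ be its values on the real axis from above and from below, extended by zero to $[0,k)$. Values at the integers are ignored.

If $y_1$ and $y_2$ are pieces at $k$ and $l$, put

$$(y_1*y_2)(\zeta)=\int_k^{\zeta-l}y_1(\xi)\,y_2(\zeta-\xi)\,d\xi,$$

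integrating along the straight segment. Each cut strip is star-shaped about its base point, so this is a piece at $k+l$. We take it to be zero if $k+l\ge N$. Moreover $(y_1*y_2)^\pm=y_1^\pm*y_2^\pm$, with the ordinary convolution on $[0,N)$.

Let $\mathcal P$ be the space of sums $\sum_ky_k^+$, where $y_k$ is a piece at $k$. Such a sum determines its pieces, by induction on $k$ and the identity theorem. We can therefore define

$$\mathfrak S\Big(\sum_ky_k^+\Big)=\sum_ky_k^- .$$

This linear map preserves convolution, commutes with multiplication by $\zeta$, and fixes the constant function $1$.

Define $P^*(y)$ from $P$ by replacing products by convolutions, $1/t$ by the function $1$, and $Y_i$ by $(-\zeta)^iy$. These are the rules of the Borel transformation $t^{-\gamma}\mapsto\zeta^{\gamma-1}/\Gamma(\gamma)$. Then

$$y\in\mathcal P,\quad P^*(y)=0\quad\Longrightarrow\quad P^*(\mathfrak Sy)=0.\tag{18}$$

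*Step 3: iteration.* For each set $U=\{0=j_0<j_1<\cdots\}$ in (9) that contains $0$, put

$$w_U(\zeta)=\frac1{\pi i}\,h_U(-\zeta)\prod_{j\in U}\sqrt{j-\zeta}.$$

We use principal branches for $\operatorname{Im}\zeta>0$ and their limits on the real axis. Let $e_{U,i}$ equal $w_U$ on $(j_i,N)$ and zero elsewhere, with $e_{U,i}=0$ for $i\ge|U|$.

Continuing $w_U$ downwards through $(j_i,j_i+1)$ gives a piece at $j_i$ with upper boundary value $e_{U,i}$. Its lower boundary value differs by one change of sign at each later point of $U$. Therefore

$$\mathfrak Se_{U,i}=e_{U,i}-2e_{U,i+1}+2e_{U,i+2}-\cdots.\tag{19}$$

By (17), the function $y=\sum_Ue_{U,0}$ agrees near $0$ with the Borel transform of $\hat\psi$. So $P^*(y)$ comes from a single piece at $0$ and vanishes near $0$, which gives $P^*(y)=0$. By (18) and (19), all the functions

$$\mathfrak S^my=\sum_{U,i}e_{U,i}\ [x^i]\Big(\frac{1-x}{1+x}\Big)^m,\qquad m=0,1,2,\dots,$$

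belong to $\mathcal P$ and solve $P^*=0$.

The right side is a polynomial in $m$, so it solves $P^*=0$ for every real $m$. Differentiating at $m=0$, we see that

$$\dot y=-2\sum_U\ \sum_{i\text{ odd}}\frac{e_{U,i}}{i}$$

solves the linearization of $P^*=0$ at $y$. The coefficients of this linear equation are pieces at $0$, so each piece of $\dot y$ solves it separately.

Expand the piece at $k$ in half-integer powers of $\zeta-k$ and take the Laplace transform term by term. This gives a formal series $\hat\psi_k\in t^{-3/2}\mathbb C[[1/t]]$ such that

$$\mathcal L\big(e^{-kt}\hat\psi_k\big)=0.\tag{20}$$

*Step 4: non-vanishing.* Let $k<N$ be odd. By (11) and (13), the terms of (9) with $U\cap[0,k]=\{0,k\}$ add up to

$$\tfrac12\,\epsilon^k\,\beta_{k,\{k\}}(z)\,p_0\,J(z+k).$$

This is nonzero by Lemma 1 and (12). Hence some nonzero $w_U$ has $j_1=k$, and it occurs in the piece of $\dot y$ at $k$ with coefficient $-2$. The nonzero $w_U$ are linearly independent, because they have different sign characters under the $\sigma_j$. Thus $\hat\psi_k\ne0$.

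Let $t^\gamma$ be the highest power of $t$ in the coefficients of $\mathcal L$. Write the corresponding part of $\mathcal L$ as $t^\gamma Q(d/dt)$, with $Q$ a nonzero polynomial. The leading term of (20) gives $Q(-k)=0$. Since $N$ is arbitrary, $Q$ vanishes at every negative odd integer, a contradiction. ∎

#### 2.4.2. Laplace transform and mean.

FPT transforms are often expressed through functions of $s$ that are themselves differentially transcendental, such as the gamma function. The next result excludes these too, as long as they are meromorphic.

**Theorem 3.** *Let $\epsilon\ne0$ be real.*

1. *The transform $\tilde\phi(s)$ satisfies no nontrivial algebraic differential equation, even with coefficients that are arbitrary meromorphic functions of $s\in\mathbb C$.*
2. *With the other parameters fixed, $\langle T\rangle$ is a differentially transcendental function of $\mu>0$.*

*Proof.* We first show that $J$ satisfies no algebraic differential equation with meromorphic coefficients. Suppose that $P$ is one of least total degree, and let $Y_r$ be the highest derivative that it contains. Then $\partial P/\partial Y_r$ does not vanish identically along $J$. Choose $1<z_1<z_2$ so that on $[z_1,z_2]$ it has no zero and the coefficients of $P$ have no pole.

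By analytic continuation and (11), the functions

$$\sigma_kJ=J-\delta_k,\qquad\delta_k=\epsilon^kC_k(z)\,J(z+k),$$

satisfy the same equation. By (4) and (12), $\delta_k\to0$ locally uniformly in $\operatorname{Re}z>0$.

Subtract the equations for $J$ and $J-\delta_k$. This shows that $\delta_k$ solves a homogeneous linear equation of order $r$, whose coefficients are the averages of the $\partial P/\partial Y_i$ along $J-\theta\delta_k$ for $0\le\theta\le1$. For large $k$ these coefficients are uniformly bounded on $[z_1,z_2]$, and the leading one stays away from zero.

Fix a small $\eta>0$. Gronwall's inequality and Cauchy's estimates bound $|\delta_k(z_2)|$ by a constant times the maximum of $|\delta_k|$ on $|z-z_1|\le\eta$. By (12), this gives

$$|C_k(z_2)|\le K\max_{|z-z_1|\le\eta}|C_k(z)|\tag{21}$$

for all large $k$, with $K$ independent of $k$.

We show that (21) is false. Take $\eta$ so small that

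$$\kappa:=2\sqrt{z_1+\eta}-\sqrt{z_1-\eta}<\sqrt{z_2}.$$

By (4), the maximum in (21) is at most $(\sqrt k+\kappa+o(1))^k/k!$.

At $z=z_2$, equation (2) identifies $|C_k|$ with the volume of

$$\{-p_0<x_1<\dots<x_k,\quad x_j<p_{j-1}\text{ for all }j\}.$$

The sequence $-p_0,p_0,p_1,\dots,p_{k-1}$ is concave, so it lies above its chord. The region therefore contains a translate of

$$\{0<x_1<\dots<x_k,\quad x_j<jh\},\qquad h=(p_0+p_{k-1})/k.$$

By Abel's formula, this set has volume $(k+1)^{k-1}h^k/k!$ [16]. Hence

$$|C_k(z_2)|\ge\frac{(\sqrt k+\sqrt{z_2}+o(1))^k}{(k+1)!}.$$

The ratio of this lower bound to the upper bound is $\exp[(\sqrt{z_2}-\kappa+o(1))\sqrt k]$, which tends to infinity. This contradicts (21).

For part 1, an equation for $\Phi$ would also hold for $\sigma_0\Phi$. Sums of differentially algebraic functions are differentially algebraic, so $J=\Phi-\sigma_0\Phi$ would satisfy an equation. We have just excluded this.

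For part 2, Wald's identity gives

$$2\nu\langle T\rangle=a+\epsilon\langle e^{-T}\rangle=a+\epsilon\,\Phi(\nu^2+1).$$

Continuation in $\nu$ around the point $i$ changes only the sign of $p_0$. If $\langle T\rangle$ were differentially algebraic in $\nu$, then so would be $e^{-a\nu}J(\nu^2+1)$. By (10), $e^{-a\nu}J(z)$ depends on $\nu$ only through $z$. It would therefore be differentially algebraic in $z$, which is again excluded. ∎

## 3. Comparison between the temporal and Laplace domains

Equation (7) is a formula of cost $n+1$ in the variable $s$. Table 1 compares this with the least possible cost in the variable $t$. The gap arises because square roots are multiplied at no cost in the Laplace domain, whereas each of the products in Lemma 1 inverts to a new family of independent functions.

**Table 1.** Number of alternating subsets of $\{1,\dots,n\}$, and cost of the $n$th term in the two domains.

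| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| Alternating sets | 2 | 3 | 5 | 8 | 13 | 21 | 34 | 55 | 89 | 144 |
| Cost of (7) | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
| Order $r_n$ in time | 5 | 10 | 20 | 39 | 74 | 138 | 253 | 458 | 820 | 1455 |

The simulations in [7] are matched by truncations at orders $1$, $2$, $4$ and $9$. The first of these already cannot be written with elementary functions, error functions and indefinite integrals. A formula for the last, built from indefinite integrals and special functions of order at most two, would need at least $410$ of them, if one exists at all.

## 4. Concluding remarks and discussion

We have examined the two natural ways of making the solution of [7] more explicit. The first is to invert its terms. This requires exactly $r_n$ algebraically independent functions, namely $e^{-t}$ and the components of the vectors $e^{-\nu^2t}u^A$ governed by (16). The second is to sum the series. This gives a function with no formula in the sense of section 2.1, so that for $\mu>0$ the density has such a formula if and only if $\epsilon=0$.

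For an adapting neuron, $\phi$ is the interspike interval density conditioned on the initial adaptation current. Theorem 3 shows that even the conditional mean interval, as a function of the input, has no such formula.

These results concern exact identities. They do not limit numerical approximation, infinite series such as (6), or definite integrals depending on $t$, such as (17) and those of [8]. We have not determined whether $\tilde\phi(s)$, at fixed $s>0$, is differentially transcendental as a function of $\epsilon$.
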